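\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Source-channel separation over all unicast media with distinct terminals: an exact condition on dependent i.i.d.\ sources, and Bell locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question of which sources admit source-channel separation over every unicast medium is considered. There are $L$ transmitters and $L$ receivers, all distinct. The sources have finite alphabets, are i.i.d.\ in time and may depend on each other. Receiver $i$ wants source $i$ within a distortion level, and random codes are allowed. A single-letter condition is proved to be necessary and sufficient. When the optimal test channels use all reproduction letters, the condition is that the source law be a mixture of product laws, none of which changes the output law of a test channel. If this fails, separation already fails over a memoryless interference channel at some bandwidth ratio. When each receiver wants a function of its source with vanishing symbol error rate, the condition is that these functions be independent and that the law of the sources given them be Bell-local. In the same setting, if the channel code may use entanglement, Bell locality is replaced by membership in the closure of the quantum correlations, and the question becomes undecidable.
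\end{abstract}

\section{Introduction}

The problem considered in this paper is to determine exactly when, for sources which may depend on each other, a digital architecture is as good as any other architecture over every unicast medium.

Let there be $L$ transmitters and $L$ receivers, all distinct. Transmitter $i$ observes the source $X_i$, and receiver $i$ has to reproduce it within distortion $D_i$. The alphabets are finite, and $X=(X_1,\dots,X_L)$ is i.i.d.\ in time with law $p$. The terminals may share randomness. Separation is said to hold over a medium if distortion levels which can be met at all can also be met by source codes placed above reliable bit pipes, each pipe being fed by one transmitter. These assumptions are in force throughout.

For independent sources, Agarwal, Mitter and Sahai \cite{AMS} proved that separation holds over every medium, even one which is unknown and has arbitrary memory. Their proof treats a working system as a black box and feeds it codewords which are distributed like the sources. The box cannot tell the difference, so it delivers each codeword within distortion $D_i$. This suffices for decoding at any rate below the rate-distortion function.

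For dependent sources, this matching of behaviors meets an obstacle. The box promises nothing unless its inputs have the joint law $p$, whereas the messages are independent. The dependence must therefore come from a shared random variable $\Lambda$, and whatever $\Lambda$ fixes in advance cannot carry a message. The issue is whether the dependence can be attributed to a $\Lambda$ which costs no rate. It will be seen that this question decides separation, and that it contains the question of local hidden variables from physics.

\emph{The following results are proved:}
\begin{itemize}
\item
Separation holds over every medium, known or unknown, if and only if $p$ is a mixture of product laws which satisfies a single-letter rate condition (Theorem \ref{basic}). The distortion functions are arbitrary.
\item
Suppose that the optimal test channels use all reproduction letters. Then the condition is membership in a polytope: $p$ must be a mixture of product laws under each of which every test channel keeps its output law. For every $p$ outside the polytope, a memoryless interference channel is constructed over which separation fails, at a bandwidth ratio depending on the problem (Theorem \ref{sep}).
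\item
Suppose that $X_i=(A_i,B_i)$ and that receiver $i$ wants $A_i$ with vanishing symbol error rate. Then separation holds over every medium if and only if the $A_i$ are independent and $p(b|a)$ satisfies all Bell inequalities (Theorem \ref{bell}). If the channel code may use entanglement, the local correlations are replaced by the closure of the quantum correlations (Theorem \ref{quantum}).
\end{itemize}

To elaborate on the consequences:
\begin{itemize}
\item
Independence is necessary as well as sufficient for lossless reproduction, for small Hamming distortion, and for binary sources with positive rates. It is not necessary in general.
\item
It is not enough that the dependence be useless for compression. There are sources for which each receiver wants one fair bit, independent of all the other sources, and a medium which delivers all $L$ bits although its sum capacity is at most one bit.
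\item
Along a family of pairs of two-bit sources, separation stops holding exactly at the Clauser--Horne--Shimony--Holt (CHSH) bound $3/4$. With entanglement it stops exactly at Tsirelson's bound $\cos^2(\pi/8)$.
\end{itemize}

Separation for independent sources was also proved, for memoryless and finite-memory networks, by Tian, Chen, Diggavi and Shamai \cite{Tian}. For dependent sources, their theorem needs a network of orthogonal point-to-point links. In \cite{AMS2}, independent unicast is suggested as the limit of what a general separation theorem can cover. For distinct terminals, the results here locate that limit exactly.

Failure of separation for dependent sources goes back to Cover, El Gamal and Salehi \cite{CES}. An example for the interference channel is in \cite{LiuChen}. Separation for particular channels and side information structures is proved in \cite{Gunduz,Guler}. No necessary and sufficient condition on the sources for separation over all media appears to have been known.

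A variable which makes the sources conditionally independent is the object of Wyner's common information \cite{Wyner}. It has been used in necessary conditions for the multiple-access channel in \cite{LW,Guler}. The direct part of Theorem \ref{basic} combines such a variable with the conditional random codes of \cite{ASM}. As in private watermarking \cite{SBM}, the variable is hidden from the box. The main work of this paper is in the converse parts.

Quek and Shor \cite{QS} and Leditzky, Alhejji, Levin and Smith \cite{LALS} constructed channels whose rates are increased by nonlocal correlations between the senders. The idea of making the quality of a channel depend on the score in a nonlocal game is taken from these works. Here the correlation is supplied by a classical source, and the conclusion is an exact criterion for separation.

\section{Outline of the paper}

Section \ref{notation} contains the model. The general criterion is proved in Section \ref{secbasic}. Its polytope form and the memoryless counterexamples are the subject of Section \ref{secsep}. Section \ref{secbell} treats Bell locality and entanglement. Applications are collected in Section \ref{secapp}, and Section \ref{secend} summarizes what has and has not been proved.

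\section{Basic notation and definitions}\label{notation}

Logarithms are to base $2$, and $h_2$ is the binary entropy function. $\mathbb P(\mathbb S)$ is the set of laws on a finite set $\mathbb S$. A superscript $n$ indicates block-length, and $X(t)$ is the $t^{th}$ letter of $X^n$. Standard facts on types and on the rate-distortion function are used as in \cite{CK}.

\emph{Sources.} Let $\mathbb X_i,\mathbb Y_i$, $1\le i\le L$, be finite sets, let $\mathbb X=\prod_i\mathbb X_i$ and let $p\in\mathbb P(\mathbb X)$. Letters of probability zero are deleted from each $\mathbb X_i$, so that the marginals $p_i$ are positive. The joint law $p$ may have zeros. The distortion function $d_i:\mathbb X_i\times\mathbb Y_i\to[0,\infty)$ is extended additively to $d_i^n$. Fix $D_i\ge E\min_y d_i(X_i,y)$ and put
\begin{align}
R_i\triangleq\min\{I(X_i;Y): E\,d_i(X_i,Y)\le D_i\}.
\end{align}
Fix any minimizing test channel $V_i:\mathbb X_i\to\mathbb P(\mathbb Y_i)$. The output law of $V_i$ for the input law $r_i$ is written $r_iV_i$. Put
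\begin{align}
q_i\triangleq p_iV_i,\qquad \beta_i(x_i)\triangleq D\big(V_i(\cdot|x_i)\,\|\,q_i\big).
\end{align}
Then $\beta_i$ is finite and $E_{p}\beta_i=R_i$. The mutual information across $V_i$ with input law $r_i$ equals
\begin{align}\label{golden}
E_{r_i}\beta_i-D(r_iV_i\|q_i).
\end{align}

\emph{Media.} A medium is a sequence $w=\langle w^n\rangle_1^\infty$ of transition probabilities from the inputs of the $L$ transmitters to the outputs of the $L$ receivers. The input and output sets are finite and may depend on $n$. A compound medium is a set $\mathbb W$ of media with the same input and output sets. A single medium is a special case. A medium is \emph{memoryless} if $w^n$ consists of $\lceil n/\rho\rceil$ independent uses of a fixed finite interference channel, for some fixed $\rho>0$.

A random code is a law on the deterministic codes of the given block-length. Its realization $K$ is shared by the terminals and is independent of the sources, the messages and the noise of the medium. The same random code has to serve every $w\in\mathbb W$.

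$\mathbb W$ is \emph{capable of communicating the sources} if there are random encoders and decoders whose reproductions $Y_i^n$ satisfy
\begin{align}\label{fid}
\lim_{n\to\infty}\ \sup_{w\in\mathbb W}\Pr\Big(\frac1n d_i^n(X_i^n,Y_i^n)>D_i+\eta\Big)=0\qquad\forall i,\ \forall\eta>0 .
\end{align}
This is the excess distortion criterion of \cite{AMS}, with a slack $\eta$ which disposes of boundary cases.

\emph{Separation architectures.} For each $n$, each transmitter $i$ and each nonempty set $J$ of receivers, there is a finite message set $\mathbb M^n_{i,J}$, possibly a singleton. The corresponding message originates at $i$ and is addressed to all of $J$. A separation architecture has two layers, which are independent random codes.
\begin{itemize}
\item The \emph{medium layer} carries independent uniform messages, with an error probability which tends to $0$ uniformly over $\mathbb W$.
\item In the \emph{source layer}, transmitter $i$ computes its messages from $X_i^n$, and receiver $j$ computes $Y_j^n$ from the messages addressed to it. With error-free delivery, (\ref{fid}) holds.
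\end{itemize}
Adding a shared uniform variable to each message makes the error probability of the medium layer the same for all message values. So the two layers together do satisfy (\ref{fid}). Cross messages are allowed, and with them distributed compression.

\emph{Separation holds over $\mathbb W$} if either $\mathbb W$ is not capable of communicating the sources, or $\mathbb W$ has a separation architecture.

Let $\mathbb M_j^n$ be the product of the message sets addressed to receiver $j$. In the source layer, $I(X_j^n;Y_j^n)\le\log|\mathbb M_j^n|$, and the expected distortion per letter is at most $D_j+o(1)$. By the converse to the rate-distortion theorem and continuity of the rate-distortion function, every separation architecture satisfies
\begin{align}\label{cut}
\log|\mathbb M_j^n|\ge nR_j-o(n)\qquad\forall j .
\end{align}

\emph{Decompositions.} Let $\Delta=\prod_i\mathbb P(\mathbb X_i)$. For $r=(r_1,\dots,r_L)\in\Delta$, let $r^\otimes$ be the product law on $\mathbb X$. A \emph{decomposition} of $p$ is a Borel probability measure $\pi$ on $\Delta$ with $\int r^\otimes\,d\pi=p$. Let
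\begin{align}
\mathbb V_i\triangleq\Big\{V:\mathbb X\to\mathbb P(\mathbb Y_i)\ \Big|\ \sum_{x,y}p(x)V(y|x)d_i(x_i,y)\le D_i\Big\}.
\end{align}
A channel in $\mathbb V_i$ may look at all the sources. Let $J_i(r,V)$ be the value of $I(X_i;Y)$ when $X$ has law $r^\otimes$ and $Y$ is drawn from $V(\cdot|X)$. It is uniformly continuous in $(r,V)$. A decomposition is \emph{rate-preserving} if
\begin{align}\label{RP}
\int J_i(r,V)\,d\pi(r)\ge R_i\qquad\forall i,\ \forall V\in\mathbb V_i .
\end{align}
In words, the sources are conditionally independent given a variable $\Lambda$, and $I(X_i;Y|\Lambda)\ge R_i$ for every Markov chain $\Lambda-X-Y$ which meets the distortion level $D_i$.

\section{Basic theorem}\label{secbasic}

\subsection{Basic theorem and its proof}

\begin{thm}\label{basic}
In the model of Section \ref{notation}, the following are equivalent.
\begin{itemize}
\item[(a)] Separation holds over every compound medium.
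\item[(b)] Separation holds over every single medium.
\item[(c)] $p$ has a rate-preserving decomposition.
\end{itemize}
\end{thm}

That (a) implies (b) is immediate. The other two implications are proved in turn.

\begin{proof}[Proof that (c) implies (a)]
Let $\mathbb W$ be capable of communicating the sources. The medium, together with the encoders and decoders which accomplish this, is regarded as a black box from $X^n$ to $(Y_1^n,\dots,Y_L^n)$. A pair with $R_i=0$ needs no message. Fix $\eta>0$ such that $3\eta$ is smaller than every positive $R_i$.

\emph{A finite decomposition:} Partition $\Delta$ into finitely many Borel cells, on whose closures every $J_i(\cdot,V)$ varies by at most $\eta$. By Carath\'eodory's theorem, the part of $\pi$ in a cell can be replaced by a finitely supported measure on its closure, with the same mass and the same integral of $r^\otimes$. This gives a variable $\Lambda$ with $\ell<\infty$ values and a law
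\[
P(\lambda,x)=P(\lambda)\prod_i r_i^\lambda(x_i)
\]
whose $X$-marginal is $p$. Moreover,
\begin{align}\label{finite}
I(X_i;Y|\Lambda)\ge R_i-\eta\quad\text{under }P(\lambda,x)V(y|x),\qquad\forall V\in\mathbb V_i .
\end{align}

\emph{Codebook generation:} Draw $\Lambda^n$ i.i.d. Given $\Lambda^n$, draw $2^{\lfloor n(R_i-3\eta)\rfloor}$ codewords for transmitter $i$, or a single codeword if $R_i=0$. All letters are drawn independently, the $t^{th}$ letter from $r_i^{\Lambda(t)}$. This randomness is independent of that inside the box. Each transmitter feeds the codeword of its message to the box. For every choice of messages, the joint input $X^n$ is i.i.d.\ $p$, so (\ref{fid}) applies.

\emph{Decoding:} Receiver $i$ looks for a unique codeword whose empirical conditional mutual information with $Y_i^n$, given $\Lambda^n$, is at least $R_i-2\eta$.

\emph{The transmitted codeword:} Let $T$ be the joint type of $(\Lambda^n,X^n,Y_i^n)$. The box sees only $X^n$. Hence, given $(X^n,Y_i^n)$, the letters $\Lambda(t)$ are independent with laws $P(\cdot|X(t))$. By Chebyshev's inequality and (\ref{fid}),
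\[
T(\lambda,x,y)-T(x,y)P(\lambda|x)\to0,\qquad T(x)\to p(x),\qquad (E_Td_i-D_i)^+\to0
\]
in probability, uniformly over $\mathbb W$. A law for which these three limits are equalities has the form in (\ref{finite}). By compactness and continuity, the transmitted codeword passes the test with probability tending to $1$, uniformly over $\mathbb W$.

\emph{The other codewords:} Given $(\Lambda^n,Y_i^n)$, any other codeword has the law $\prod_tr_i^{\Lambda(t)}$. The probability that it forms a given joint type $T'$ with $(\Lambda^n,Y_i^n)$ is at most $2^{-nI_{T'}(X_i;Y|\Lambda)}$. So the probability that some other codeword passes the test is at most
\[
(n+1)^{\ell|\mathbb X_i||\mathbb Y_i|}\,2^{-n\eta}\to0 .
\]

Thus the rates $R_i-3\eta$ are simultaneously reliable for the pairs with $R_i>0$. Point-to-point source codes of these rates achieve distortions at most $D_i+\alpha(\eta)$, where $\alpha(\eta)\to0$ as $\eta\to0$. Letting $\eta$ tend to $0$ slowly with $n$ gives a separation architecture.
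\end{proof}

\begin{proof}[Proof that (b) implies (c)]
If all $R_i$ vanish, every decomposition is rate-preserving, and the one by point masses may be used. Assume that $R_j>0$ for some $j$.

\emph{The medium:} Define a countable family of memoryless channels from $\mathbb X$ to $\prod_k\mathbb Y_k$, indexed by $\omega$.
\begin{itemize}
\item For $\omega=0$, each receiver $k$ gets an output of $V_k(\cdot|x_k)$.
\item For $\omega=(i,V,\epsilon)$, the same is true except that receiver $i$ gets an output of $(1-\epsilon)V_i(\cdot|x_i)+\epsilon V(\cdot|x)$. Here $V$ ranges over a countable dense subset of $\mathbb V_i$, and $\epsilon$ over the rationals in $(0,1)$.
\end{itemize}
Let $G$ be the event that the joint type of the input $x^n\in\mathbb X^n$ is within $\ell_1$-distance $n^{-1/3}$ of $p$. Outside $G$, the medium outputs fixed sequences. On $G$, it draws $\omega$ once, from a fixed law of full support, and applies channel $\omega$ to all $n$ letters. By the law of large numbers and dominated convergence over $\omega$, uncoded transmission satisfies (\ref{fid}). By (b), there is a separation architecture. From now on, $X^n$ denotes the input produced by its medium layer. \emph{Given $K$, the sequences $X_1^n,\dots,X_L^n$ are independent.}

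\emph{Behaviors must be matched:} Outside $G$, the decision of receiver $j$ is a function of $K$. Hence $\Pr(G^c)$ is at most the error probability plus $1/|\mathbb M_j^n|$, and it tends to $0$ by (\ref{cut}). Therefore
\begin{align}\label{match}
\frac1n\sum_t\Pr(X(t)=x)\to p(x)\qquad\forall x .
\end{align}
It also follows that the medium layer is reliable over each fixed channel $\omega$, with the test of $G$ removed.

Over channel $0$, the pair $(K,Y_i^n)$ is independent of the messages of the transmitters other than $i$. So for large $n$, every message addressed to $i$ which has more than one value originates at $i$. Given $(K,X_i^n)$, these messages are independent of $Y_i^n$ over any channel $\omega$. By (\ref{cut}) and Fano's inequality, for every fixed $\omega$,
\begin{align}\label{fano}
I(X_i^n;Y_i^n|K)\ge nR_i-o(n).
\end{align}

\emph{Revealing a few letters:} Let $\xi=(\xi_1,\dots,\xi_n)$ be i.i.d.\ uniform on $[0,1]$ and independent of $(K,X^n)$. For $0<\delta<1$, put
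\begin{align*}
F_t^\delta&\triangleq\big(K,\ (\xi_\tau)_{\tau\ne t},\ (X(\tau))_{\tau\ne t,\ \xi_\tau\le\delta}\big),\\
h_n(\delta)&\triangleq\frac1n\sum_tH(X(t)|F_t^\delta).
\end{align*}
The function $h_n$ is nonincreasing and bounded by $\log|\mathbb X|$. Fixing the revealed letters imposes a separate condition on each $X_i^n$. So these sequences remain independent given $F_t^\delta$. The conditional laws of $X_1(t),\dots,X_L(t)$ given $F_t^\delta$ form a random point of $\Delta$. Let $\pi_n^\delta$ be its law, averaged over $t$.

Pass to a subsequence along which $h_n(\delta)\to h(\delta)$ and $\pi_n^\delta\to\pi^\delta$ weakly, for every rational $\delta$. By (\ref{match}), each $\pi^\delta$ is a decomposition of $p$.

\emph{The main estimate:} Fix $\omega=(i,V,\epsilon)$ and a rational $\delta<\epsilon$, and write $Y$ for $Y_i$. Realize channel $\omega$ by using $V$ at time $t$ if $\xi_t\le\epsilon$, and $V_i$ otherwise. Put
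\[
S_0=\{t:\xi_t\le\delta\},\qquad S_1=\{t:\delta<\xi_t\le\epsilon\},\qquad S_2=\{t:\xi_t>\epsilon\},
\]
and write $X(S)$ for the letters with times in $S$. Since $\xi$ is independent of $(K,X^n)$, and $Y(S_0)$ is a noisy function of $X(S_0)$,
\begin{align}\label{three}
I(X_i^n;Y^n|K)\le{}& I(X_i^n;X(S_0)|K,\xi)+I(X_i^n;Y(S_1)|K,\xi,X(S_0))\nonumber\\
&+I(X_i^n;Y(S_2)|K,\xi,X(S_0),Y(S_1)).
\end{align}
The first term is at most $n\delta\log|\mathbb X|$. In the third term, the law of $Y(S_2)$ given $X_i^n$ and the conditioning is a product of rows of $V_i$. Comparing it with the i.i.d.\ $q_i$ law, and using (\ref{match}), bounds this term by
\[
(1-\epsilon)\sum_tE\beta_i(X_i(t))=n(1-\epsilon)R_i+o(n).
\]

For the second term, let $Y'_t$ be drawn from $V(\cdot|X(t))$. The event $t\in S_1$ has probability $\epsilon-\delta$ and is independent of $(X^n,F_t^\epsilon)$. Subadditivity of entropy gives
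\[
H(Y(S_1)|K,\xi,X(S_0))\le(\epsilon-\delta)\sum_tH(Y_t'|F_t^\delta).
\]
Next, expand $H(Y(S_1)|K,\xi,X(S_0),X_i^n)$ by the chain rule. In the term for time $t$, condition further on all $X(\tau)$ with $\tau\in S_1$, $\tau\neq t$. The earlier outputs can then be dropped, and so
\begin{align*}
H(Y(S_1)|K,\xi,X(S_0),X_i^n)&\ge(\epsilon-\delta)\sum_tH(Y_t'|F_t^\epsilon,X_i^n)\\
&=(\epsilon-\delta)\sum_tH(Y_t'|F_t^\epsilon,X_i(t)).
\end{align*}
The equality holds because $X_i^n$ is independent of the other inputs given $F_t^\epsilon$. Finally, $F_t^\delta$ is a function of $F_t^\epsilon$, and hence
\begin{align*}
H(Y_t'|F_t^\delta)-H(Y_t'|F_t^\epsilon,X_i(t))
&=I(X_i(t);Y_t'|F_t^\delta)+I(F_t^\epsilon;Y_t'|F_t^\delta,X_i(t))\\
&\le I(X_i(t);Y_t'|F_t^\delta)+I(F_t^\epsilon;X(t)|F_t^\delta).
\end{align*}
So the second term of (\ref{three}) is at most
\[
n\epsilon\Big[\int J_i(r,V)\,d\pi_n^\delta+h_n(\delta)-h_n(\epsilon)\Big].
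\]
Insert the three bounds in (\ref{fano}), divide by $n\epsilon$, and pass to the limit. This gives
\begin{align}\label{main}
R_i\le\int J_i(r,V)\,d\pi^\delta+h(\delta)-h(\epsilon)+\frac\delta\epsilon\log|\mathbb X| .
\end{align}

\emph{Conclusion:} The function $h$ is monotone and bounded, so $h(0+)$ exists. Choose rationals $\delta\to0$ along which $\pi^\delta$ converges weakly to some $\pi$. Then $\pi$ is a decomposition of $p$, and it does not depend on $(i,V,\epsilon)$. By (\ref{main}),
\[
R_i\le\int J_i(r,V)\,d\pi+h(0+)-h(\epsilon).
\]
Letting $\epsilon\to0$ proves (\ref{RP}) on a dense subset of $\mathbb V_i$, and so on all of $\mathbb V_i$.
\end{proof}

\subsection{Comments}

For independent sources, the point mass at $(p_1,\dots,p_L)$ is rate-preserving, and the separation theorem of \cite{AMS} is recovered. The direct part uses only the end-to-end behavior of the original system. It therefore also applies when that system contains relays or feedback. The joint input law of the system is unchanged, and so is its consumption of medium resources.

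A channel in $\mathbb V_i$ creates interference, which a receiver might partly decode. This is why conditioning on $K$ alone does not give (\ref{RP}). In the proof, the interference acts on a fraction $\epsilon$ of the letters. For small $\epsilon$, almost everything these letters say about a further letter can be learned from a much smaller fraction $\delta$, and revealing that fraction costs little. The device is related to Ahlswede's wringing \cite{Ahlswede} and to Montanari's pinning lemma \cite{Montanari}.

\section{Separable sources and memoryless media}\label{secsep}

The medium used above has memory and is not ergodic. In this section, the criterion is given a geometric form and the counterexample is made memoryless.

\subsection{Some notation}

Define the polytope
\begin{align}
\Pi_i\triangleq\{r_i\in\mathbb P(\mathbb X_i): r_iV_i=q_i\}.
\end{align}
It consists of the laws which cannot be told from $p_i$ at the output of the test channel. A law on $\mathbb X$ is called \emph{separable} if it is a mixture of products $r^\otimes$ with $r_i\in\Pi_i$ for all $i$. The separable laws form a polytope, namely the convex hull of the products of vertices of the $\Pi_i$.

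\subsection{Source-channel separation}

\begin{thm}\label{sep}
In the model of Section \ref{notation}:
\begin{itemize}
\item[(i)] If $p$ is not separable, there is a memoryless medium over which separation fails.
\item[(ii)] If $p$ is separable and each $q_i$ is positive on $\mathbb Y_i$, separation holds over every compound medium.
\end{itemize}
\end{thm}

\begin{proof}[Proof of (i)]
If $R_i=0$, then $\beta_i\equiv0$ and $\Pi_i=\mathbb P(\mathbb X_i)$. Since $p$ is not separable, some $R_i$ is positive, say $R_1>0$.

\emph{A score:} Choose $s_0:\mathbb X\to\mathbb R$ whose mean is $0$ under $p$ and at most $-2$ under every separable law. The function $\kappa(r)=\sum_iD(r_iV_i\|q_i)$ is continuous on $\Delta$ and vanishes exactly on $\prod_i\Pi_i$. By compactness, there is $\kappa_0>0$ such that $\kappa(r)<\kappa_0$ implies $E_{r^\otimes}s_0\le-1$. Put
\[
\gamma=\frac{\kappa_0}{1+\max|s_0|},\qquad s=\gamma s_0 .
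\]
Considering the cases $\kappa(r)<\kappa_0$ and $\kappa(r)\ge\kappa_0$ gives
\begin{align}\label{score}
E_ps=0,\qquad E_{r^\otimes}s\le\kappa(r)-\gamma\quad\forall r\in\Delta .
\end{align}

\emph{The medium:} Choose an integer $\rho\ge2$ so large that all the functions
\begin{align}\label{g}
g_i(x)\triangleq\rho R_i-\beta_i(x_i)+\frac\gamma{2L}+s(x)\mathbf 1\{i=1\}
\end{align}
are nonnegative. Let $\bar g=\max_{i,x}g_i(x)$. Choose an integer $N\ge2\bar g$ with $h_2(\bar g/N)\le\gamma/(4L)$.

In one channel use, transmitter $i$ inputs $(x_i,u_i)\in\mathbb X_i\times\{0,1\}^N$, and receiver $i$ gets $(Y_i,Z_i)$. Here $Y_i$ is drawn from $V_i(\cdot|x_i)$. The output $Z_i$ equals $u_i$ with probability $g_i(x)/N$, and is an erasure symbol otherwise. All these draws are independent. At block-length $n$, the channel is used $m=\lceil n/\rho\rceil$ times.

\emph{The medium is capable of communicating the sources:} Each transmitter uses its first $m$ source letters as the inputs $x_i$. The outputs $Y_i$ reproduce them with mean distortion at most $D_i$. With these inputs, the link from $u_i$ to $Z_i$ is a memoryless erasure channel, independent of the remaining source letters. Its capacity is
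\[
E_pg_i=(\rho-1)R_i+\frac{\gamma}{2L}.
\]
At most $(\rho-1)m$ letters remain. They are compressed at rate $R_i+\gamma/(4L\rho)$ and sent reliably over this link. So (\ref{fid}) holds.

\emph{There is no separation architecture:} Consider any medium layer, with messages $M$ and inputs $X(t)$. Given $K$, the components of $X(t)$ are independent, with laws $r_j^{K,t}$. Put $\kappa_{jt}=E\,D(r_j^{K,t}V_j\|q_j)$. Averaging (\ref{score}) over $K$ gives
\begin{align}\label{A}
E\,s(X(t))\le\sum_j\kappa_{jt}-\gamma .
\end{align}
Also,
\[
I(M;Y_j^m,Z_j^m|K)\le\sum_{t=1}^m\big[I(X_j(t);Y_j(t)|K)+H(Z_j(t))\big].
\]
By (\ref{golden}) and Fano's inequality,
\begin{align}\label{B}
(1-o(1))\log|\mathbb M_j^n|\le1+\sum_{t=1}^m\big[E\beta_j(X_j(t))-\kappa_{jt}+H(Z_j(t))\big].
\end{align}
The output $Z_j(t)$ is unerased with probability $Eg_j(X(t))/N\le\bar g/N\le1/2$, so
\[
H(Z_j(t))\le Eg_j(X(t))+\frac{\gamma}{4L}.
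\]
Sum (\ref{B}) over $j$. By (\ref{g}), the terms in $\beta_j$ cancel, and (\ref{A}) gives
\[
(1-o(1))\sum_j\log|\mathbb M_j^n|\le L+m\Big(\rho\sum_jR_j-\frac\gamma4\Big)=n\Big(\sum_jR_j-\frac{\gamma}{4\rho}\Big)+O(1).
\]
This is incompatible with (\ref{cut}).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $V\in\mathbb V_i$, and let $V'$ be the channel from $X_i$ to $Y$ which it induces under $p$. The test channels $(1-\theta)V_i+\theta V'$, $0\le\theta\le1$, all meet the distortion level. So the right derivative of their mutual information at $\theta=0$ is nonnegative. Since $q_i$ is positive, this says that
\begin{align}\label{kkt}
\sum_{x,y}p(x)V(y|x)\log\frac{V_i(y|x_i)}{q_i(y)}\ge R_i .
\end{align}
In particular, $V'$ vanishes wherever $V_i$ does, since otherwise the derivative would be $-\infty$.

If $r_i\in\Pi_i$, then $x_i\mapsto r_i(x_i)V_i(y|x_i)/q_i(y)$ is a law for each $y$. The divergence of the true conditional law of $X_i$ given $Y=y$ from this law is nonnegative. Hence
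\[
J_i(r,V)\ge\sum_{x,y}r^\otimes(x)V(y|x)\log\frac{V_i(y|x_i)}{q_i(y)} .
\]
Integrate over a decomposition of $p$ which is supported on $\prod_i\Pi_i$, and use (\ref{kkt}). The decomposition is rate-preserving, and Theorem \ref{basic} applies.
\end{proof}

\subsection{Comments}

The term $\beta_i$ in (\ref{g}) is the cost function which makes $p_i$ an optimal input for $V_i$, as in Gastpar, Rimoldi and Vetterli \cite{GRV}. Here the cost is paid in capacity of the erasure link, so the channel needs no input constraint.

Dependent sources can be separable. Let $\mathbb X_i=\{-1,0,1\}$ and $\mathbb Y_i=\{-1,1\}$, and let $d_i(x,y)=\mathbf 1\{xy=-1\}$, so that the letter $0$ need not be reproduced. Assume $p_i(1)=p_i(-1)$ and $R_i>0$. By symmetry and convexity, $V_i$ can be chosen invariant under the change of sign. Then $q_i$ is uniform, and $\Pi_i$ is the segment $\{r_i:r_i(1)=r_i(-1)\}$. So separation holds over every medium exactly when, given which sources are nonzero, their signs are independent and uniform. The pattern of zeros may have any joint law with the given marginals.

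\section{Bell locality and generalization to the entangled setting}\label{secbell}

\subsection{Some notation}

In this section, $X_i=(A_i,B_i)$, and $\mathbb Y_i$ is the set of values which $A_i$ takes with positive probability. Further, $d_i((a,b),y)=\mathbf 1\{y\ne a\}$ and $D_i=0$. These will be called \emph{function demands}. The demand for any function $f_i(X_i)$ has this form, with $A_i=f_i(X_i)$ and $B_i$ the original source. The test channel $V_i$ outputs $A_i$. Thus $q_i$ is the law of $A_i$, $R_i=H(A_i)$ and $\beta_i(a,b)=\log(1/q_i(a))$. Put $q(a)=\prod_iq_i(a_i)$.

A \emph{correlation} is a conditional law $c(b_1,\dots,b_L|a_1,\dots,a_L)$. It is \emph{local} if it is a mixture of products $\prod_ic_i(b_i|a_i)$. Equivalently, it satisfies all Bell inequalities. It is \emph{quantum} if
\[
c(b|a)=\operatorname{tr}\Big[\sigma\bigotimes_iN_i(b_i|a_i)\Big]
\]
for a finite-dimensional state $\sigma$ and measurements (POVMs) $N_i(\cdot|a_i)$. The closure of the set of quantum correlations is denoted by $C_{qa}$. It is compact and convex. See \cite{Brunner} for these notions.

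In an \emph{entangled medium layer}, the $2L$ terminals share a finite-dimensional state, which may depend on $n$. Each transmitter obtains its input by a measurement depending on its messages. Each receiver obtains its decision by a measurement depending on its output. Random codes are a special case. The media, the source layer and the meaning of ``capable'' remain classical, so (\ref{cut}) still holds. \emph{Entangled separation} is defined like separation, with such a medium layer allowed.

The following standard facts \cite{Tomamichel,Watrous} will be used, where $F(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1$.
\begin{itemize}
\item Quantum mutual information satisfies data processing. Conditional entropy is subadditive, and it is nonnegative for a classical variable.
\item For states, $D(\sigma\|\tau)\ge-2\log F(\sigma,\tau)$.
\item (Uhlmann) For vectors $\phi,\psi$ in $\mathcal H\otimes\mathcal E$, there is a unitary $U$ on $\mathcal H$ such that $\langle\phi,U\psi\rangle$ equals the value of $F$ on their reduced operators on $\mathcal E$.
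\item (Naimark) A measurement can be made projective by adjoining an ancilla in a fixed pure state.
\end{itemize}

\subsection{Separation with and without entanglement}

\begin{thm}\label{bell}
For function demands, the following are equivalent.
\begin{itemize}
\item[(a)] Separation holds over every compound medium.
\item[(b)] Separation holds over every memoryless medium.
\item[(c)] $p(a,b)=q(a)c(b|a)$ for a local correlation $c$.
\end{itemize}
\end{thm}
\begin{proof}
Each $q_i$ is positive, and $\Pi_i$ consists of the laws on $\mathbb X_i$ of the form $q_i(a_i)c_i(b_i|a_i)$. So (c) says that $p$ is separable, and Theorem \ref{sep} applies.
\end{proof}

\begin{thm}\label{quantum}
For function demands, the following are equivalent.
\begin{itemize}
\item[(a)] Entangled separation holds over every compound medium.
\item[(b)] Entangled separation holds over every memoryless medium.
\item[(c)] $p(a,b)=q(a)c(b|a)$ for some $c\in C_{qa}$.
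\end{itemize}
\end{thm}

In a code, $A_i$ is an outcome of a measurement, whereas in a correlation it is a freely chosen setting. The next lemma converts the first into the second. Its use of Uhlmann's theorem follows the parallel repetition argument of Jain, Pereszl\'enyi and Yao \cite{JPY}.

\begin{lem}\label{round}
Let $\psi$ be a unit vector in a finite-dimensional space $\mathcal H_0\otimes\mathcal H_1\otimes\dots\otimes\mathcal H_L$. For $1\le i\le L$, let a measurement on $\mathcal H_i$ have the outcome $(A_i,B_i)$, and let $p'$ be the joint law of the outcomes. Let $\mathcal E_i$ consist of all the factors except $\mathcal H_i$. Let $\sigma_{A_i\mathcal E_i}$ be the state when only party $i$ has measured, and put
\begin{align}\label{kappa}
\kappa_i\triangleq D(\sigma_{A_i\mathcal E_i}\|q_i\otimes\sigma_{\mathcal E_i})=E\log\frac1{q_i(A_i)}-H(A_i|\mathcal E_i).
\end{align}
Then there is a quantum correlation $c$ such that
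\[
|p'(a,b)-q(a)c(b|a)|\le2\sum_i\sqrt{\kappa_i}\qquad\forall a,b .
\]
\end{lem}
\begin{proof}
Pure ancillas do not change the $\kappa_i$, so the measurements may be assumed projective. Let $P_i(a_i)$ and $Q_i(b_i)$ be the commuting projections for the two parts of the outcome.

Both states in (\ref{kappa}) are block diagonal in $a_i$. Their blocks are the reduced operators of $P_i(a_i)\psi$ and of $\sqrt{q_i(a_i)}\,\psi$. Uhlmann's theorem, applied to each block, gives unitaries $U_i(a_i)$ on $\mathcal H_i$ with
\begin{align*}
\sum_{a_i}\big\|P_i(a_i)\psi-\sqrt{q_i(a_i)}\,U_i(a_i)\psi\big\|^2
&=2-2F(\sigma_{A_i\mathcal E_i},q_i\otimes\sigma_{\mathcal E_i})\\
&\le2(1-2^{-\kappa_i/2})\le\kappa_i .
\end{align*}
Operators of different parties commute, and all those involved are contractions. Replacing them one party at a time gives
\[
\Big\|\prod_iQ_i(b_i)P_i(a_i)\psi-\sqrt{q(a)}\prod_iQ_i(b_i)U_i(a_i)\psi\Big\|\le\sum_i\sqrt{\kappa_i}.
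\]
The first vector has squared norm $p'(a,b)$. The second has squared norm $q(a)c(b|a)$, where $c$ is the correlation of the measurements $U_i(a_i)^*Q_i(\cdot)U_i(a_i)$. Both norms are at most $1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quantum}]
That (a) implies (b) is immediate.

\emph{(c) implies (a):} At block-length $n$, choose a quantum correlation which is within total variation $n^{-2}$ of $c$ for every $a$. The transmitters share $n$ copies of its state. Generate independent i.i.d.\ $q_i$ codebooks, of the sizes used in Theorem \ref{basic}. Transmitter $i$ takes its codeword as $A_i^n$, measures copy $t$ with the setting $A_i(t)$ to get $B_i(t)$, and feeds $(A_i^n,B_i^n)$ to the black box.

For every choice of messages, the joint input is within total variation $1/n$ of the i.i.d.\ $p$ law. By (\ref{fid}), the fraction of letters in which $Y_i^n$ differs from the transmitted codeword tends to $0$ in probability, uniformly over the media. So their empirical mutual information tends to $H(A_i)$. The other codewords are independent of $Y_i^n$. Decoding and source coding now proceed as in Theorem \ref{basic}, with $\Lambda$ constant.

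\emph{(b) implies (c):} Suppose that $p$ is outside the compact convex set
\[
\mathbb Q=\{q(a)c(b|a):c\in C_{qa}\}.
\]
Then some $A_i$ is not constant, say $R_1>0$. Choose a function $s_0(a,b)$ whose mean is $0$ under $p$ and at most $-2$ on $\mathbb Q$. By Lemma \ref{round}, there is $\kappa_0>0$ such that $\sum_i\kappa_i<\kappa_0$ implies $E_{p'}s_0\le-1$, for all states and measurements in all dimensions. Define $\gamma$ and $s$ as in the proof of Theorem \ref{sep}(i). Then
\begin{align}\label{qscore}
E_ps=0,\qquad E_{p'}s\le\sum_i\kappa_i-\gamma .
\end{align}
Build the memoryless medium of that proof from this score. It is capable of communicating the sources, by the same classical code.

Consider an entangled medium layer. Let $\psi$ purify its shared state, where $\mathcal H_i$ belongs to transmitter $i$, and $\mathcal H_0$ contains the systems of the receivers and the purifying system. Fix $t$. Drawing the messages of transmitter $j$, encoding them and keeping only $X_j(t)$ is a measurement on $\mathcal H_j$. Let $\kappa_{jt}$ be its value of (\ref{kappa}). The messages are independent, so these $L$ measurements produce the law of $X(t)$. Thus (\ref{qscore}) gives (\ref{A}).

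Receiver $j$ decides from $A_j^m$, $Z_j^m$ and a part of $\mathcal H_0$. Since $Z_j^m$ is classical,
\[
I(M;A_j^m,Z_j^m,\mathcal H_0)\le I(M;A_j^m,\mathcal H_0)+\sum_tH(Z_j(t)).
\]
The joint state of $(M,A_j^m,\mathcal H_0)$ is the same if only transmitter $j$ measures. In that case $\mathcal E_j$ is independent of $M$, and so
\[
I(M;A_j^m,\mathcal H_0)\le I(M;A_j^m|\mathcal E_j)\le\sum_tH(A_j(t)|\mathcal E_j)=\sum_t\big[E\beta_j(X_j(t))-\kappa_{jt}\big].
\]
Data processing and Fano's inequality give (\ref{B}). As before, (\ref{A}) and (\ref{B}) are incompatible with (\ref{cut}). So (b) fails.
\end{proof}

\subsection{Comments}

The two assumptions of a local hidden variable model both have a meaning in terms of codes. Locality says that the encoders act separately, given their shared randomness. Free choice of settings says that $A_i$ is independent of this randomness, which is needed if all of $H(A_i)$ is to carry messages. An architecture which is not digital is under no such restriction, because the sources hand it correlated inputs.

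\section{Other applications}\label{secapp}

\subsection{When independence is necessary}

\begin{cor}
Suppose that the rows of $V_i$ are linearly independent for all but at most one $i$. Then separation holds over every compound medium if the sources are mutually independent. Otherwise it fails over some memoryless medium.
\end{cor}
\begin{proof}
The first statement follows from Theorem \ref{basic}. Linearly independent rows give $\Pi_i=\{p_i\}$. So every separable law is a product, and Theorem \ref{sep}(i) gives the second statement.
\end{proof}

The rows are independent for every binary source with $R_i>0$, since the two rows are then distinct laws. They are also independent for Hamming distortion with $0\le D_i<(|\mathbb X_i|-1)\min_xp_i(x)$, which includes lossless reproduction. In this range $q_i$ is positive, and the backward test channel is the invertible symmetric channel with error probability $D_i$.

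\subsection{The CHSH and Tsirelson thresholds}

Let $A_1,A_2,B_1$ be independent fair bits, and let $B_2=B_1\oplus A_1A_2\oplus Z$, where $Z$ is an independent bit with $\Pr(Z=0)=\theta$. Receiver $i$ wants $A_i$. For every $\theta$, $A_1$ is independent of $X_2$ and $A_2$ is independent of $X_1$. So neither source is of any help in compressing what the other receiver wants.

The correlation $p(b|a)$ is the isotropic CHSH correlation. It is local exactly when $|\theta-\frac12|\le\frac14$, and it is in $C_{qa}$ exactly when $|\theta-\frac12|\le\frac{\sqrt2}4$; see \cite{Brunner}. Theorems \ref{bell} and \ref{quantum} give the following.

\begin{cor}
For these sources, separation holds over every medium if and only if $\frac14\le\theta\le\frac34$. Entangled separation holds over every medium if and only if $\sin^2\frac\pi8\le\theta\le\cos^2\frac\pi8$.
\end{cor}

\subsection{A loss by a factor of $L$}

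Let the bits $A_i$, $1\le i\le L$, and $B_{ij}$, $i<j$, be independent and fair. Put $B_{ji}=B_{ij}\oplus A_iA_j$ and $X_i=(A_i,(B_{ij})_{j\ne i})$. Receiver $i$ wants $A_i$, which is independent of all the other sources taken together. Consider the medium which delivers $A_i^n$ to each receiver $i$ on the event $G$ of Section \ref{secbasic}, and fixed sequences otherwise.

\begin{cor}
This medium is capable of communicating the sources, and $\sum_iR_i=L$. Yet every classical medium layer over it has $\sum_j\log|\mathbb M_j^n|\le n+o(n)$.
\end{cor}
\begin{proof}
Uncoded transmission gives the first statement. Suppose that $\frac1n\sum_j\log|\mathbb M_j^n|\ge1+\eta$ along a subsequence. As in Section \ref{secbasic}, $\Pr(G)\to1$ and (\ref{match}) holds along it. By Fano's inequality,
\[
(1-o(1))\sum_j\log|\mathbb M_j^n|\le L+\sum_t\sum_jH(A_j(t)|K).
\]
The conditional laws of the $X_i(t)$ given $K$, with $t$ uniform, define measures on $\Delta$. Any weak limit $\pi$ of these is a decomposition of $p$, and it satisfies $\int\sum_jH(r_jV_j)\,d\pi\ge1+\eta$.

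However, for $\pi$-almost every $r$, the support of $r^\otimes$ lies in that of $p$. Suppose that under such an $r$, two bits $A_i$ and $A_j$ each took both values. Choose one letter of $X_i$ for each value of $A_i$, and likewise for $X_j$. Adding the four equations $B_{ij}\oplus B_{ji}=A_iA_j$ gives $0=1$. So at most one $A_j$ is not constant, and $\sum_jH(r_jV_j)\le1$. This is a contradiction.
\end{proof}

\subsection{Undecidability}

Membership in $C_{qa}$ is known to be undecidable; see \cite{JNVWY,FMS}. By Theorem \ref{quantum}, the separation question inherits this property.

\begin{cor}
No algorithm decides, given the alphabets and the rational joint law of two sources with function demands, whether entangled separation holds over every medium.
\end{cor}
\begin{proof}
Taking $q$ uniform, such an algorithm would decide whether a rational correlation is in $C_{qa}$. By \cite{JNVWY}, a Turing machine can be computably converted into a two-player game with the following property. The largest winning probability over $C_{qa}$ is $1$ if the machine halts, and is at most $1/2$ otherwise.

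The local polytope and the no-signalling polytope have the same affine hull, and $C_{qa}$ lies between them \cite{Brunner}. The uniform correlation $u$ is the average of all deterministic local correlations, so it is in the relative interior of the local polytope. Compute a rational $\epsilon>0$ such that the $\epsilon$-ball about $u$ in the affine hull is local. Compute also a finite rational $(\epsilon/4)$-net of the no-signalling polytope.

If some $c\in C_{qa}$ wins surely, a point of the net nearest to $\frac34c+\frac14u$ has the form $\frac34c+\frac14c'$ with $c'$ local. This point is in $C_{qa}$ and wins with probability at least $3/4$. Hence the machine halts if and only if some point of the net is in $C_{qa}$ and wins with probability more than $1/2$. The halting problem would then be decidable.
\end{proof}

\section{Discussion and recapitulation}\label{secend}

The finite-alphabet i.i.d.\ sources for which separation holds over every medium have been determined, for unicast between distinct terminals with random codes. Matching of behaviors, which is a proof technique in \cite{AMS}, turns out to be exhaustive in this setting. If independent messages and shared randomness cannot imitate the sources without loss of rate, then some medium defeats every separation architecture. For function demands, the possibility of such an imitation is Bell locality.

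The converse parts do not cover terminals which hold or demand several sources, receivers with side information, sources wanted at several receivers, or digital interfaces in which one message originates at several transmitters. The bandwidth ratio in Theorem \ref{sep}(i) is chosen by the construction. One further case is left open. If some reproduction letter is unused, and $p$ is separable but has no rate-preserving decomposition, Theorem \ref{basic} gives a counterexample with memory. It has not been shown that a memoryless one exists.

\begin{thebibliography}{99}

\bibitem{AMS} M. Agarwal, S. Mitter and A. Sahai, Layered black-box, behavioral interconnection perspective and applications to problems in communications, Part I: i.i.d.\ sources, \emph{Commun. Inf. Syst.} 17(4), 2017. arXiv:1703.05346.

\bibitem{AMS2} M. Agarwal, S. Mitter and A. Sahai, A universal, operational theory of unicast multi-user communication with fidelity criteria, arXiv:1302.5860.

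\bibitem{ASM} M. Agarwal, A. Sahai and S. Mitter, Coding into a source: a direct inverse rate-distortion theorem, \emph{Proc. Allerton Conf.}, 2006. arXiv:cs/0610142.

\bibitem{Ahlswede} R. Ahlswede, An elementary proof of the strong converse theorem for the multiple-access channel, \emph{J. Combin. Inform. System Sci.} 7, 1982.

\bibitem{Brunner} N. Brunner, D. Cavalcanti, S. Pironio, V. Scarani and S. Wehner, Bell nonlocality, \emph{Rev. Mod. Phys.} 86, 2014.

\bibitem{CES} T. Cover, A. El Gamal and M. Salehi, Multiple access channels with arbitrarily correlated sources, \emph{IEEE Trans. Inf. Theory} 26, 1980.

\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{FMS} H. Fu, C. Miller and W. Slofstra, The membership problem for constant-sized quantum correlations is undecidable, arXiv:2101.11087.

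\bibitem{GRV} M. Gastpar, B. Rimoldi and M. Vetterli, To code, or not to code: lossy source-channel communication revisited, \emph{IEEE Trans. Inf. Theory} 49, 2003.

\bibitem{Guler} B. G\"uler, D. G\"und\"uz and A. Yener, Lossy coding of correlated sources over a multiple access channel: necessary conditions and separation results, arXiv:1612.05225.

\bibitem{Gunduz} D. G\"und\"uz, E. Erkip, A. Goldsmith and H. V. Poor, Source and channel coding for correlated sources over multiuser channels, \emph{IEEE Trans. Inf. Theory} 55, 2009.

\bibitem{JPY} R. Jain, A. Pereszl\'enyi and P. Yao, A parallel repetition theorem for entangled two-player one-round games under product distributions, \emph{Proc. IEEE Conf. Computational Complexity}, 2014.

\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, MIP$^*$ = RE, arXiv:2001.04383.

\bibitem{LW} A. Lapidoth and M. Wigger, A necessary condition for the transmissibility of correlated sources over a MAC, \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016.

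\bibitem{LALS} F. Leditzky, M. Alhejji, J. Levin and G. Smith, Playing games with multiple access channels, \emph{Nature Commun.} 11, 2020.

\bibitem{LiuChen} W. Liu and B. Chen, Interference channels with arbitrarily correlated sources, arXiv:0911.2022.

\bibitem{Montanari} A. Montanari, Estimating random variables from random sparse observations, \emph{Eur. Trans. Telecommun.} 19, 2008.

\bibitem{QS} Y. Quek and P. Shor, Quantum and superquantum enhancements to two-sender, two-receiver channels, \emph{Phys. Rev. A} 95, 2017.

\bibitem{SBM} A. Somekh-Baruch and N. Merhav, On the error exponent and capacity games of private watermarking systems, \emph{IEEE Trans. Inf. Theory} 49, 2003.

\bibitem{Tian} C. Tian, J. Chen, S. Diggavi and S. Shamai, Optimality and approximate optimality of source-channel separation in networks, \emph{IEEE Trans. Inf. Theory} 60, 2014.

\bibitem{Tomamichel} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer, 2016.

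\bibitem{Watrous} J. Watrous, \emph{The Theory of Quantum Information}, Cambridge University Press, 2018.

\bibitem{Wyner} A. Wyner, The common information of two dependent random variables, \emph{IEEE Trans. Inf. Theory} 21, 1975.

\end{thebibliography}

\end{document}
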